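\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\TT{\mathcal{T}}
\def\bG{\overline{G}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{\bf The price of a small buffer in age of information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Messages reach a single server as a Poisson process of rate $\lambda$. Their
service times are i.i.d.\ and are not known in advance. Let $\Delta_m$ be the
infimum of the mean age of information over all policies that use a buffer of
size $m$ and may idle, discard, interrupt and resume. We prove that
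$\Delta_1\le2\Delta_\infty$ for every arrival rate and every service
distribution, and that the constant $2$ is best possible. We also prove that no
fixed buffer size removes the loss: for every $m$ there are an arrival rate and
a two-point service distribution with $\Delta_m>1.01\,\Delta_\infty$. In the
worst case, the buffer needed to come within one percent of the optimum has size
of order $\lambda\Delta_\infty$.
\end{abstract}

\section{The background}

A server of unit speed, empty at time $0$, receives messages at the points
$T_1<T_2<\cdots$ of a Poisson process of rate $\lambda$. Message $j$ needs an
amount $\sigma_j$ of service. The $\sigma_j$ are i.i.d., independent of the
arrivals, and have an arbitrary distribution $G$ on $(0,\infty)$. A message that
obtains all of its service departs and is called successful. Let $A(t)$ be the
largest arrival time among the messages that have succeeded by time $t$, with
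$A(t)=0$ if there are none. The age of information (AoI) is $\alpha(t)=t-A(t)$.

A \emph{policy with $m$ cells}, $1\le m\le\infty$, holds at most $m$ messages,
including those in service. It may idle, discard any message, share the server,
and interrupt a message and later resume it without loss of work. It knows
$\lambda$ and $G$, but it learns $\sigma_j$ only when message $j$ succeeds.
Formally, at time $0$ and after each arrival or success, the policy decides what
to do until the next such event, as a measurable function of its observations and
of an independent random seed. We shall often use the following consequence. If
the service times of some messages are increased, the run is unchanged until the
moment at which one of them would have succeeded. Put
\[
\bar\alpha(\pi)=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\alpha(t)\,dt,\qquad
\Delta_m=\inf_{\pi\text{ with $m$ cells}}\bar\alpha(\pi),\qquad
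\rho_m=\sup_{\lambda,G}\frac{\Delta_m}{\Delta_\infty}.
\]
We call $\rho_m$ the price of a buffer of size $m$.

Kesidis, Konstantopoulos and Zazanis \cite{KKZa,KKZ} recommend very small buffers.
Their evidence is an exact analysis of particular push-out systems $\PP_m$ and
blocking FIFO systems $\BB_m$. In \cite{KKZb} they ask which policy is best of
all. Preemptive LIFO is optimal for exponential service times, and non-preemptive
LIFO is within an additive gap of optimal for new-better-than-used ones
\cite{BSS}. For general $G$, rules for aborting service are optimized in
\cite{AYP,CAOG,Akar}, and Li, \.Ince and Uysal \cite{LIU} derive optimality
equations for the bufferless system. In those four papers an interrupted message
is lost, so they do not measure what storage could gain. When service times are
announced on arrival, a $4$-competitive policy is given in \cite{SV}. Here we
compare small buffers with all the policies defined above.

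For a measurable $\chi:[0,\infty)\to[0,\infty]$, the \emph{time-out policy}
$\TT_\chi$ uses one cell. A message that finds the system empty and the AoI equal
to $a$ is served for at most $\chi(a)$ units of time, and is discarded if it has
not succeeded by then. Messages that find the cell occupied are rejected.

\begin{theorem}\label{main}
For every $\lambda$ and $G$,
\[
\Delta_1\le\inf_\chi\bar\alpha(\TT_\chi)\le2\Delta_\infty<\infty .
\]
The constant is best possible: $\rho_1=2$. For two cells, $1+1/e\le\rho_2\le2$.
\end{theorem}

One might expect $\rho_m$ to tend to $1$. It does not.

\begin{theorem}\label{gap}
For $\lambda>1$, let the service time be $\frac1{4\lambda}$ with probability
$\frac{\log2}{\lambda}$ and $\frac1{4\lambda}+\frac34$ otherwise. There is a
$\kappa>0$ such that, for all large $\lambda$,
\[
0.45<\Delta_\infty<0.9022,\qquad \Delta_m>0.9118\quad\text{for }1\le m\le\kappa\lambda .
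\]
In particular, $\rho_m>1.01$ for every finite $m$.
\end{theorem}

The order of the buffer size in this example is the largest possible.

\begin{theorem}\label{size}
For every $\lambda$, $G$ and finite $m$, we have
$\Delta_m\le(1+16\lambda\Delta_\infty/m)\,\Delta_\infty$.
\end{theorem}

Sections \ref{ana} and \ref{syn} prove the upper bounds. Section \ref{comp} treats
the examples.

\section{The analysis}\label{ana}

Choose the unit of time so that $\lambda=1$. We shall construct a number $\gamma$,
from a scalar differential equation, such that
\begin{equation}\label{sandwich}
\inf_\chi\bar\alpha(\TT_\chi)\le\gamma\le2\Delta_\infty .
\end{equation}
The factor $2$ has a simple origin. A time-out policy alternates between waiting
for a message and serving it, whereas a buffer allows both at once. The difficulty
is that a buffer also allows an old message to succeed while a newer one is partly
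served. This changes the worth of the newer message in the middle of its service.
Step 4 deals with that effect.

Let $\sigma$ have distribution $G$, write $\bG=1-G$, and set
\[
w(x)=\E(\sigma\wedge x),\qquad
c(x)=\tfrac12\E(\sigma\wedge x)^2=\int_0^xs\,dw(s),\qquad f(x)=x\bG(x).
\]
Thus $w(x)-f(x)=\E(\sigma;\sigma\le x)$.

\paragraph{Step 1.}
The least mean time to a first success under a constant time-out is
\[
\ell=\min_{0<x\le\infty}\frac{1+w(x)}{G(x)} .
\]
This is the restart index of Luby, Sinclair and Zuckerman \cite{LSZ}, with the wait
for an arrival added. By lower semicontinuity the minimum is attained at some
$x^*$. We write $w^*=w(x^*)$ and $c^*=c(x^*)$, and put $f(\infty)=0$ if
$x^*=\infty$. Note that $1+w^*\le\ell$ and
\begin{equation}\label{index}
\ell\,(G(y)-G(x^*))\le w(y)-w^*,\qquad y\ge0 .
\end{equation}
In particular $w^*-w(s)\le\ell\,\bG(s)$. Hence, for finite $x\le x^*$,
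\begin{equation}\label{tail}
c^*-c(x)=x(w^*-w(x))+\int_x^{x^*}(w^*-w(s))\,ds\le(x+\ell)(w^*-w(x)).
\end{equation}
So $c^*<\infty$. Let $\xi=c^*/(1+w^*)$, and note that $\xi\le x^*$.

\paragraph{Step 2.}
We next need a potential $V$. Given $V$, write
\[
Q_x(a)=a(1+w(x))+c(x)-V(a)G(x).
\]

\begin{lemma}\label{ode}
There are a number $\gamma$ and a concave $C^1$ function $V$ on $[0,\infty)$, with
$V(0)=0$ and $\ell\le V'\le V'(0)=\gamma$, such that
\begin{equation}\label{eq}
\gamma-V'(a)=\inf_{0\le x\le x^*}\frac{Q_x(a)}{1+f(x)},\qquad a\ge0 .
\end{equation}
\end{lemma}

Put $L=V'$, $\eta=\gamma-L\ge0$ and $\zeta(a)=V(a)/L(a)-a$. By \eqref{eq} we have
$Q_{x^*}\ge0$, which gives
\begin{equation}\label{zeta}
\zeta(a)\le V(a)/\ell-a\le\xi .
\end{equation}

\paragraph{Step 3.}
We prove the first inequality in \eqref{sandwich}. Fix $\epsilon>0$. By continuity
there is a piecewise constant $\chi\le x^*$ that comes within $\epsilon$ of the
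infimum in \eqref{eq} at every $a$. Run $\TT_\chi$ and consider
\[
Y(t)=\int_0^t(\alpha(s)-\gamma)\,ds+V(\alpha(t)).
\]
A cycle consists of an idle period followed by one attempt, possibly of length
zero. Let $a$ be the AoI when the attempt begins, and let $x=\chi(a)$. During the
idle period $Y$ grows at rate $\alpha-\eta(\alpha)$. That period is exponential
with mean $1$, so its mean contribution is $\E(a-\eta(a))$. Given $a$, the mean
contribution of the attempt is
\[
(a-\gamma)w(x)+c(x)+\E(V(\sigma);\sigma\le x)+\bG(x)V(a+x)-V(a),
\]
where the term with $\bG(x)$ is absent if $x=\infty$. Since
$V(\sigma)\le\gamma\sigma$ and $V(a+x)\le V(a)+xL(a)$, this is at most
\[
Q_x(a)-a-\eta(a)f(x)\le\eta(a)-a+\epsilon(1+w(x)).
\]
So the mean increment of $Y$ over a cycle, given the past, is at most $\epsilon$
times the mean length of the cycle.

Let $T'$ be the end of the cycle in progress at time $T$. On average at most $1+T$
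cycles begin by time $T$. Their lengths are bounded by i.i.d.\ variables with finite
second moment, because $c^*<\infty$. Summing over these cycles gives
$\E Y(T')\le\epsilon\,\E T'$ and $\E(T'-T)^2=O(T)$. As $V\ge0$, we obtain
$\bar\alpha(\TT_\chi)\le\gamma+\epsilon$.

\paragraph{Step 4.}
The second inequality in \eqref{sandwich} rests on a bound for a single message.

\begin{lemma}\label{key}
Let $J_x(z)=\max_{0\le y\le x}\{L(z)G(y)-w(y)\}$. For all finite $a,x\ge0$,
\[
\int_0^aJ_x(z)\,dz-c(x)\le a-\eta(a).
\]
\end{lemma}

For one fixed $y\le x^*$ in place of the maximum, this follows at once from
\eqref{eq}. The lemma says that $y$ may be allowed to depend on $z$.

It remains to prove the two lemmas.

\begin{proof}[\bf\em Proof of Lemma \ref{ode}]
The right side of \eqref{eq} is a Lipschitz function of $(a,V(a))$. So for each real
$\gamma$ there is a unique solution with $V(0)=0$. Its derivative $L$ is continuous
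in $(a,\gamma)$, and $L(0)=\gamma$. Consider the open sets
\[
\Gamma^-=\{\gamma:L(a)<\ell\text{ for some }a\},\qquad
\Gamma^+=\{\gamma:L(a_0)<L(a_1)\text{ for some }a_0<a_1\}.
\]
We show that they are nonempty and disjoint. Since the line is connected, some
$\gamma$ then lies in neither, which proves the lemma.

The set $\Gamma^-$ contains every $\gamma<\ell$. Taking $x=0$ in \eqref{eq} gives
$V(1)\ge\gamma-\frac12$. For large $\gamma$ we therefore have $Q_{x^*}(1)<0$, so
$L(1)>L(0)$ and $\gamma\in\Gamma^+$.

Suppose that $L(a_0)<\ell$. As long as $L\le\ell$, every
$Q_x'=1+w(x)-LG(x)$ is nonnegative, so $L$ cannot increase. Hence $L\le L(a_0)$ on
$[a_0,\infty)$.

Suppose instead that $\gamma\in\Gamma^+$. We may take $L(a_1)$ to be the maximum of
$L$ on $[a_0,a_1]$. Choose $x$ within $\epsilon$ of the infimum at $a_1$, and let
$u=\gamma-Q_x/(1+f(x))$. Then $u\le L$, $u(a_1)\ge L(a_1)-\epsilon$, and $u'=pL-k$
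for constants $p\in[0,1]$ and $k$. For small $\epsilon$, the mean value theorem gives
\[
pL(a_1)-k\ge\frac{L(a_1)-L(a_0)-\epsilon}{a_1-a_0}>\epsilon .
\]
Thus $pu(a_1)-k>0$. Since $u'\ge pu-k$, both $u$ and $L$ tend to infinity, and
$\gamma\notin\Gamma^-$.
\end{proof}

\begin{proof}[\bf\em Proof of Lemma \ref{key}]
The case $a=0$ is trivial. Fix $a>0$ and call the left side $\Pi(x)$.

\emph{(a) A reduction.} Suppose that $y\le x$ and $K>0$ satisfy
$K(G(y')-G(y))\le w(y')-w(y)$ for all $y'\in[y,x]$. Then
$J_x(z)\le J_y(z)+(L(z)/K-1)^+(w(x)-w(y))$, and so
\begin{equation}\label{cut}
\Pi(x)-\Pi(y)\le(w(x)-w(y))\int_0^a\Big(\frac{L(z)}K-1\Big)^+dz-(c(x)-c(y)).
\end{equation}
If $x>x^*$, then \eqref{index} allows us to take $y=x^*$ and $K=\ell$. By
\eqref{zeta} the integral is at most $\xi\le x^*$, so $\Pi(x)\le\Pi(x^*)$. We may
therefore assume $x\le x^*$. The function $\Pi$ is a nondecreasing right-continuous
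function minus a continuous one, so it attains its maximum on $[0,x]$. We may thus
also assume that $\Pi(y)\le\Pi(x)$ for all $y\le x$.

From now on $w,c,f,Q$ stand for $w(x),c(x),f(x),Q_x$, and $M=1+w$. The function
\[
C(z)=\max_{0\le y\le x}\{w-w(y)-L(z)(G(x)-G(y))\}
\]
is nonnegative, continuous and nondecreasing. Since $\Pi(x)=a-Q(a)+\int_0^aC$, our
goal is
\begin{equation}\label{goal}
Q(a)-\int_0^aC(z)\,dz\ge\eta(a).
\end{equation}
We know from \eqref{eq} that $Q\ge(1+f)\eta$. So assume $C(a)>0$. Let $y$ attain the
maximum in $C(a)$, and set
\[
d=w-w(y),\qquad b=\inf\{z:C(z)>0\},\qquad\theta=\zeta(b).
\]
Then $b<a$ and $d>\ell\,(G(x)-G(y))$.

\emph{(b) Estimates involving $\theta$.} Let $b<z\le a$. Since $L(z)\ge L(a)$, the
maximum in $C(z)$ is attained at some $y_z\in[y,x]$, and $w(y_z)<w$. Apply
\eqref{cut} with $y_z$ and $K=L(z)$. The integral there equals $\zeta(z)$, so
$\zeta(z)\ge(c-c(y_z))/(w-w(y_z))$. This ratio is the mean of $s$ under $dw(s)$ on
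$[y_z,x]$, and it can only decrease when the left endpoint is lowered. Letting
$z\downarrow b$, we find
\begin{equation}\label{theta}
\theta\ge\frac{c-c(y)}d\ge\frac cw\ge\frac w2>0 .
\end{equation}
As $\zeta(0)=0$, it follows that $b>0$ and hence $C(b)=0$.

Let $X$ be distributed as $\sigma\wedge x$ given $\sigma>y$. Then
\[
\frac{c-c(y)}d=\frac{\E X^2-y^2}{2(\E X-y)}\ge\frac{\E X}2,\qquad
\E(\sigma;y<\sigma\le x)\le(G(x)-G(y))\,\E X .
\]
Therefore
\begin{equation}\label{df}
d-f\le\E(\sigma;y<\sigma\le x)\le2\theta\,(G(x)-G(y))\le2\theta w/\ell .
\end{equation}
By \eqref{tail} and \eqref{theta}, $c^*\le\theta M+(x+\ell)(w^*-w)$. Also
$(w^*-w)/(1+w^*)\le\bG(x)$, because $M\ge\ell G(x)$ and $1+w^*\le\ell$. Dividing by
$1+w^*$ and using $\theta\ge w/2$ gives
\begin{equation}\label{xitheta}
\xi-\theta\le\bG(x)\,(x+\ell-w/2).
\end{equation}

\emph{(c) The integral of $C$.} Let $\delta=1/L(a)-1/L(b)$, which is positive since
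$C(a)>C(b)$. Concavity and \eqref{zeta} give
$V(b)\delta\le\zeta(a)-\zeta(b)\le\xi-\theta$. So $r=\theta/(\xi-\theta)$ is positive
and finite, and $\theta/V(b)\ge r\delta$. Using $bL(b)\le V(b)\le b\gamma$, we get
\begin{equation}\label{etab}
\eta(b)\ge\frac{V(b)}b-L(b)=\frac{L(b)\theta}b\ge\frac{L(b)^2\theta}{V(b)}
\ge L(b)^2r\delta\ge r\,(\eta(a)-\eta(b)).
\end{equation}
Next let $\psi(z)=1/L(z)-G(x)/M$, so that $Q'=ML\psi$. Since $Q(b)\ge0$ and
$c\le\theta w$,
\[
V(b)\psi(b)=\theta+\frac{Q(b)-c}M\ge\frac\theta M .
\]
For $z\in[b,a]$ this yields $r(\psi(z)-\psi(b))\le r\delta\le M\psi(b)$, that is,
$\psi(z)-\psi(b)\le M\psi(z)/(M+r)$. From $C(b)=0$ we have
$G(x)-G(y_z)\ge(w-w(y_z))/L(b)$. Hence, for $b<z\le a$,
\[
C(z)\le d\Big(1-\frac{L(z)}{L(b)}\Big)=d\,L(z)(\psi(z)-\psi(b))\le k\,Q'(z),
\qquad k=\frac d{M+r}<1 .
\]
Integrate, and then use $Q\ge(1+f)\eta$ and \eqref{etab}:
\[
Q(a)-\int_0^aC\ge(1-k)Q(a)+kQ(b)\ge(1+f)\Big(1-\frac k{1+r}\Big)\eta(a).
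\]

\emph{(d) Conclusion.} Thus \eqref{goal} holds if $(1+f)d\le f(M+r)(1+r)$. Since
$d\le M$, it suffices that $d-f\le fr(2+w)$. By \eqref{df}, \eqref{xitheta} and
$f=x\bG(x)$, this in turn follows from
\[
w(2x+2\ell-w)\le\ell x(2+w).
\]
The right side minus the left side equals $(2\ell-w)(x-w)+(\ell-1)xw$. This is
nonnegative, because $w\le x$ and $w\le\ell-1$.
\end{proof}

\section{The synthesis}\label{syn}

We now apply Lemma \ref{key} to every message handled by an arbitrary policy.

\begin{proof}[\bf\em Proof of $\gamma\le2\Delta_\infty$]
Fix a policy with $\bar\alpha(\pi)<\infty$ and a horizon $T$. Let $s_j(t)$ be the
service received by message $j$ up to time $t$, let $a_j=\alpha(T_j-)$, and let
\[
D(u)=\inf\{t:A(t)>u\}.
\]
For $T_j\le T$ and $0<z<a_j$, let $y_j(z)$ be the value of $s_j(D(T_j-z)\wedge T)$ in
the run in which $\sigma_j$ is replaced by $\infty$. Put $x_j=\sup_zy_j(z)\le T$.
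Then $(T_j,a_j,y_j,x_j)$ is independent of $\sigma_j$. In the true run, message $j$
receives service $\sigma_j\wedge y_j(z)$ by time $D(T_j-z)\wedge T$. It succeeds by
that time exactly when $\sigma_j\le y_j(z)$.

Suppose that $A$ jumps to $T_j$ at a time $t\le T$. By concavity, $V(\alpha)$ falls
by at most $V(T_j-A(t-))$. For $0<z<T_j-A(t-)$ we have $z<a_j$ and $D(T_j-z)=t$, so
$\sigma_j\le y_j(z)$. Adding up the jumps,
\begin{equation}\label{drops}
\int_0^TL(\alpha(t))\,dt-V(\alpha(T))\le
\sum_{T_j\le T}\int_0^{a_j}L(z)\,\1\{\sigma_j\le y_j(z)\}\,dz .
\end{equation}
On the other hand, whenever $A(t)<T_j\le t$,
\[
\alpha(t)=(T_j-A(t))+(t-T_j)\ge\int_0^{a_j}\1\{t<D(T_j-z)\}\,dz+s_j(t).
\]
Integrate this against $ds_j(t)$ over such $t\le T$, and use $\sum_jds_j(t)\le dt$:
\begin{equation}\label{work}
\int_0^T\alpha(t)\,dt\ge\sum_{T_j\le T}
\Big[\int_0^{a_j}(\sigma_j\wedge y_j(z))\,dz+\tfrac12(\sigma_j\wedge x_j)^2\Big].
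\end{equation}
Subtract \eqref{work} from \eqref{drops}. Averaged over $\sigma_j$, the $j$th term
becomes
\[
\int_0^{a_j}\big[L(z)G(y_j(z))-w(y_j(z))\big]\,dz-c(x_j).
\]
By Lemma \ref{key} this is at most $a_j-\gamma+L(a_j)$. The compensation formula for
the Poisson process \cite{BB} now gives
\[
\E\int_0^T\big(L(\alpha)-\alpha\big)\,dt-\E V(\alpha(T))\le
\E\int_0^T\big(\alpha-\gamma+L(\alpha)\big)\,dt .
\]
Hence $\gamma T\le2\,\E\int_0^T\alpha\,dt+\gamma\,\E\alpha(T)$. Finally,
$\alpha(T)^2\le2\int_0^T\alpha\,dt$, so $\E\alpha(T)=O(\sqrt T)$. Dividing by $T$
shows that $\gamma\le2\bar\alpha(\pi)$.
\end{proof}

This proves \eqref{sandwich} and the upper bounds in Theorem \ref{main}. We return to
a general $\lambda$. The next lemma passes from a finite horizon to an infinite one.

\begin{lemma}\label{repeat}
Suppose that a policy with $m\le\infty$ cells satisfies
$\E\int_0^T\alpha\,dt\le aT$, $\E\alpha(T)\le b$ and $\E(D(0)\wedge T)\le b$, where
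$b<T$. Then $\Delta_m\le a+b^2/(T-b)$.
\end{lemma}

\begin{proof}
Empty the buffer at each multiple of $T$ and start an independent copy of the policy.
Within a block, the AoI is that of the copy plus, until the first success, the AoI
inherited at the start of the block. A block has no success with probability at most
$b/T$. So the mean inherited ages satisfy $e_{k+1}\le b+e_kb/T$, and
$e_k\le bT/(T-b)$. They add at most $e_kb$ to the mean integral over a block.
\end{proof}

\begin{proof}[\bf\em Proof of Theorem \ref{size}]
Let $\epsilon=\lambda\Delta_\infty/m$. By Theorem \ref{main} we may assume
$\epsilon\le1/16$. Set $T=m/(2\lambda)$ and $\Delta=(1+\epsilon/2)\Delta_\infty$, and
take $\pi$ with $\bar\alpha(\pi)<\Delta$.

Draw $u$ uniformly from $[0,K]$ and simulate $\pi$ on fictitious messages for a time
$u$. Then feed it the real arrivals, and leave unused any service that it gives to
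fictitious messages. The real AoI at time $t$ is $t\wedge\alpha^\pi(u+t)$, and
$\P(D(0)>t)=\P(\alpha^\pi(u+t)\ge t)$. So each of $T^{-1}\E\int_0^T\alpha$,
$\E\alpha(T)$ and $\E(D(0)\wedge T)$ is at most $K^{-1}\E\int_0^{K+T}\alpha^\pi$.
This is less than $\Delta$ for large $K$.

To use only $m$ cells, stop all activity at the $(m+1)$st real arrival. By Chernoff's
bound this occurs by time $T$ with probability at most $(e/4)^{m/2}\le15/m^2$. So the
three quantities increase by at most $15/(2\lambda m)$. The AoI is at least the time
since the last arrival, so $\lambda\Delta_\infty\ge1$, and the increase is at most
$7.5\,\epsilon\Delta_\infty$. Lemma \ref{repeat} now applies with
$a=b=(1+8\epsilon)\Delta_\infty\le3\epsilon T$. It gives
$\Delta_m/\Delta_\infty\le(1+8\epsilon)/(1-3\epsilon)\le1+16\epsilon$.
\end{proof}

\section{Comparisons}\label{comp}

In both examples a message is either short or long, and only service reveals which.

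\subsection*{One or two cells against infinitely many}

Let $\lambda=1$, and let $\sigma=1$ with probability $p$ and $\sigma=p^{-2}$
otherwise. Let $N_m(t)$ count the departures in $[0,t]$ from an initially empty
$\BB_m$ system with unit arrival rate and unit service times. Let
$\vartheta_m=\lim N_m(t)/t$ be its throughput. In $\BB_1$ every service is followed
by an idle period of mean $1$. In $\BB_2$ this happens with probability $1/e$. So
$1/\vartheta_1=2$ and $1/\vartheta_2=1+1/e$. The rest of Theorem \ref{main}
therefore follows from
\begin{equation}\label{md1}
\rho_m\ge1/\vartheta_m .
\end{equation}

\begin{proof}[\bf\em Proof of \eqref{md1}]
Fix a policy with $m$ cells and a time $u$, and make all messages arriving after $u$
long. Consider those among them that receive at least one unit of service. Let
$g_1<g_2<\cdots$ be their arrival times, and let $t_1\le t_2\le\cdots$ be the sorted
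times at which their service reaches one unit. The buffer constraint gives
$g_k\ge t_{k-m}$. The speed of the server gives $t_k\ge\max_{i\le k}(g_i+k-i+1)$. The
$\BB_m$ system started at $u$ always accepts the earliest arrival allowed by the
first constraint, and it meets the second with equality. By induction, its $k$th
departure is no later than $t_k$.

Let $t<p^{-2}$. If the messages whose service reaches one unit by time $u+t$ really
are long, then no message arriving after $u$ succeeds by that time. Hence
$\P(\alpha(u+t)\ge t)\ge\E(1-p)^{N_m(t)}$. As $u$ is arbitrary,
\[
p\Delta_m\ge\int_0^{1/p}\E(1-p)^{N_m(s/p)}\,ds .
\]
Fatou's lemma gives $\liminf_{p\to0}p\Delta_m\ge1/\vartheta_m$.

With an unlimited buffer, cut time into windows of integer length $n$. In each
window give one unit of service to each arrival of the preceding window, up to $n$ of
them. After the first window, the windows contain a success independently with
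probability $q=1-\E(1-p)^{N\wedge n}$, where $N$ is Poisson with mean $n$. Thus
$\Delta_\infty\le n(2+1/q)$, and
$\limsup_{p\to0}p\Delta_\infty\le n/\E(N\wedge n)$. The last ratio tends to $1$ as
$n\to\infty$.
\end{proof}

\subsection*{Any fixed number of cells against infinitely many}

Take the distribution of Theorem \ref{gap}, and call the first $1/(4\lambda)$ units
of a message's service its \emph{probe}. Probing all arrivals takes a quarter of the
server. A large buffer can postpone probes while it finishes a long message. A small
buffer must perform them at once or lose them. Put
\[
h=\log2,\qquad z_0=\frac1h-1=0.4426\ldots,\qquad
\gamma_0=\frac{1-e^{-1}}h=0.91195\ldots
\]
Short messages arrive as a Poisson process of rate $h$.

\begin{proof}[\bf\em Proof of $\Delta_\infty<0.9022$]
Let $B$ be the arrival time of the latest successful short message, or $0$ if there
is none. Call $[B+z_0+k,B+z_0+k+1)$ slot $k$, for $k\ge0$. The first message to
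arrive in a slot is \emph{chosen}. Probes are performed in order of arrival and have
priority, and the remaining capacity goes to the chosen message. There is one
exception: once $4/5$ of the slot has elapsed, the chosen message has priority until
it succeeds. Other long messages are discarded after their probes. The chosen message
is discarded if $B$ changes.

Fix $T$ and the short arrivals, and let $\lambda\to\infty$. The probing work arriving
in $[0,t]$ tends to $t/4$ in probability, uniformly on $[0,T]$. Almost surely, no
short message arrives exactly at the start, the $4/5$ point or the end of a slot. So
the AoI converges in probability, at almost every time, to the following process
$\alpha^\bullet$. Outside the final fifths of slots, short messages succeed on
arrival. In a slot that reaches its final fifth, the chosen message succeeds at time
$19/20$, measured from the start of the slot. A short message arriving at time
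$4/5+u$, with $0<u<1/5$, succeeds at time $19/20+u/4$.

We compare $\alpha^\bullet$ with a simpler process $\alpha^\circ$. In it, all short
messages succeed on arrival, and each uninterrupted slot delivers its chosen message
at its end. Put $z_k=1$ for $k\ge1$, so that $z_k$ is the AoI at the start of slot
$k$. In steady state the time since the last short arrival is exponential with rate
$h$. Hence the long-run mean of $\alpha^\circ$ is
\[
\frac1h-\sum_{k\ge0}z_ke^{-h(z_0+k+1)}=\frac1h-\frac{z_0+1}e=\gamma_0 .
\]
Since $z_0>1/5$, the two processes differ only during the final fifths of slots that
reach them. Slot $k$ reaches its final fifth at long-run rate $h\,2^{1/5-k}/e$.

In such a slot, take the last short arrival in $[4/5,4/5+u]$. Let $\phi(u)$ be the
mean of its arrival time, counted as $0$ if there is none. Then
$\phi(u)\le h(4u/5+u^2/2)$. Consider the mean advance of $A$ since time $4/5$. For
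$\alpha^\circ$ it is $z_k(1-e^{-hu})+\phi(u)$ at time $4/5+u$. For $\alpha^\bullet$
it is $0$ before time $19/20$, and $z_k+\phi(u)$ at time $19/20+u/4$. So the mean
integral of $\alpha^\circ-\alpha^\bullet$ over the final fifth is
\[
z_k\Big(\frac1{20}-\int_0^{1/5}(1-e^{-hu})\,du\Big)-\frac34\int_0^{1/5}\phi(u)\,du
\ \ge\ 0.036\,z_k-0.013\,h .
\]
Summing over $k$, the long-run mean of $\alpha^\bullet$ is at most
\[
\gamma_0-\frac{2^{1/5}}e\,(0.036-0.026\,h^2)<0.9021 .
\]
Under $\alpha^\bullet$ each short message succeeds within $1/5$ of its arrival, and
$1/5+1/h<2$. Take $T$ large and then $\lambda$ large. By bounded convergence, Lemma
\ref{repeat} applies with $a=0.9021$ and $b=2$, and the claim follows.
\end{proof}

For small buffers we use a deterministic problem. A \emph{plan} consists of a
nondecreasing $1$-Lipschitz function $\nu$ with $\nu(0)=0$, and finitely many
non-overlapping intervals $[g_i',t_i']$, listed in increasing order, on each of which
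$t-\nu(t)/4$ increases by exactly $3/4$. Here $\nu$ represents probing and the
intervals represent long messages. The age of the plan is $\beta'(t)=t$ before
$t_1'$, and $\beta'(t)=t-g_i'$ from $t_i'$ until the next right endpoint.

\begin{lemma}\label{plan}
For every plan and every $H>0$,
\[
\int_0^H(\beta'(t)-\gamma_0)\,e^{-h\nu(t)}\,dt\ge-2e^{-h\nu(H)} .
\]
\end{lemma}

\begin{proof}
Delete the intervals that end after $H$. Define a concave function $W$ by $W(0)=0$
and
\[
W'(z)=\frac{1-e^{hz-1}}h\ \text{ on }[0,z_0],\qquad
\frac1{2h}\ \text{ on }[z_0,1],\qquad\frac12\ \text{ on }(1,2),\qquad
0\ \text{ on }(2,\infty).
\]
Then $0\le W(z)\le z\wedge2$ and $W(1)=1/(eh^2)$. We show that
\[
\int_0^t(\beta'-\gamma_0)e^{-h\nu}\,ds+e^{-h\nu(t)}W(\beta'(t))
\]
does not decrease between the intervals, and has a nonnegative increment across each
of them. This proves the lemma.

Between the intervals it suffices that $z-\gamma_0+W'(z)-hW(z)\ge0$. This expression
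vanishes on $[0,z_0]$. After that it increases, apart from downward jumps at $1$ and
$2$, which leave it above $0.05$ and $0.2$ respectively.

Now take one interval, and shift time and $\nu$ so that both start from $0$. Its
length $t_1$ lies in $[3/4,1]$. We must show that, for every initial age $z\ge0$,
\[
I(z):=\int_0^{t_1}(z+t-\gamma_0)e^{-h\nu(t)}\,dt+e^{-h\nu(t_1)}W(t_1)\ge W(z).
\]
First let $1/8\le z\le1$. Put $r(t)=1-(4t-\nu(t))/3$, the time left if probing runs
at full rate from $t$ on. Then $y=t+r(t)$ stays in $[3/4,1]$. Define
\[
U(t,r)=\int_0^re^{-hu}(z+t+u-\gamma_0)\,du+e^{-hr}W(t+r).
\]
Direct differentiation gives, almost everywhere,
\[
\frac d{dt}\Big[\int_0^t(z+s-\gamma_0)e^{-h\nu(s)}ds+e^{-h\nu(t)}U(t,r(t))\Big]
=e^{-h\nu}(1-\nu')\big(hU-\tfrac13\partial_rU\big),
\]
where
\[
2^r\big(hU-\tfrac13\partial_rU\big)=
\frac1{eh}+\frac1{6h}-\frac23+\frac{y-z}3+h\int_0^r2^u(z+y-u-\gamma_0)\,du .
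\]
For fixed $y$ and $z$, the integrand changes sign at most once, from positive to
negative. So the minimum over $0\le r\le y$ is at an endpoint. At $r=0$ the
expression exceeds $0.104-1/12>0$. At $r=y$ it equals
\[
\frac1{6h}-\frac23+\Big(\frac{2^y}{eh}-\frac{2y}3\Big)+z\Big(2^y-\frac43\Big)
>-0.227+0.389+0.043-0.2>0 ;
\]
here $\frac1{6h}-\frac23>-0.427$, the first bracket has minimum
$\frac2{3h}\log\frac32>0.389$ over all real $y$, and the last term is at least
$(2^{3/4}-4/3)/8>0.043$. Therefore
\[
I(z)\ge U(0,1)=W(1)-\frac{1-z}{2h}\ge W(z),\qquad 1/8\le z\le1 .
\]
Finally, $I$ is affine with slope $\int_0^{t_1}e^{-h\nu}\,dt\in[1/2,1]$. This settles
the case $z>1$. The last display gives $I(1/8)>0.134>1/8$, so for $z<1/8$ we have
$I(z)\ge z\ge W(z)$.
\end{proof}

\begin{proof}[\bf\em Proof of the lower bounds in Theorem \ref{gap}]
Fix a policy with $m$ cells, a number $H\ge1$ and $\epsilon\in(0,1)$. Let $S_0=0$,
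and let $S_1<S_2<\cdots$ be the times at which short messages succeed. On
$[S_k,S_{k+1})$ we bound $\alpha(t)$ from below by $\alpha(t)\wedge(t-S_k)$.

Condition on the history up to $S_k$, the seed and all arrival times. Continue the
run as if all messages with unfinished probes, present or future, were long, and
measure time from $S_k$. In this run let $n(t)$ count the probes completed in
$(0,t]$, and let $\beta(t)$ be the minimum of $t$ and the AoI. The true run agrees
with it through time $t$ with conditional probability $q(t)=(1-h/\lambda)^{n(t)}$.
Hence
\begin{equation}\label{cycles}
\E\int_0^T\Big(\alpha-\gamma_0+\frac3H\Big)dt\ge\E\sum_{S_k\le T}Z_k,\qquad
Z_k=\int_0^{T-S_k}\Big(\beta(t)-\gamma_0+\frac3H\Big)q(t)\,dt .
\end{equation}
Let $t_1<t_2<\cdots$ be the jump times of $\beta$, and let $g_1<g_2<\cdots$ be the
arrival times of the messages that cause the jumps. Counting the work done in
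$[g_i,t_j]$ gives
\begin{equation}\label{capacity}
t_j-g_i\ge\frac34(j-i+1)+\frac{(n(t_j)-n(g_i)-m)^+}{4\lambda},\qquad i\le j .
\end{equation}
Given a function $\nu$, we make a plan from these messages as follows. Release work
$3/4$ at each $g_i$, and serve it in FIFO order at speed $1-\nu'/4$. Let
$[g_i',t_i']$ be the service intervals. Then $g_i'\ge g_i$.

First take $\nu=0$. By \eqref{capacity}, $t_i'\le t_i$, so $\beta'\le\beta$. Each
tooth of the sawtooth $\beta'$ after the first starts at height $3/4$ and lasts at
least $3/4$. Any final segment of such a tooth has mean height at least
$9/8>\gamma_0$. Moreover, the integral of $\beta'-\gamma_0$ over any segment of any
tooth is at least $-1/2$. So the integral of $\beta-\gamma_0$ over any interval is at
least $-1$. Since $q$ is nonincreasing, it follows that
\begin{equation}\label{crude}
\int_s^t(\beta-\gamma_0)\,q\,du\ge-q(s),\qquad 0\le s\le t .
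\end{equation}
In particular $Z_k\ge-1$ always.

Call $k$ \emph{good} if, for all $0\le s\le t\le H$, the number of arrivals in
$(s,t]$ is at most $\lambda(t-s+\epsilon/2)$. This event is independent of the
history up to $S_k$. Its complement has a probability $\delta_\lambda$ that tends to
$0$ as $\lambda\to\infty$. Suppose that $k$ is good and that
$m\le\epsilon\lambda/2$. Then $n(t)-n(s)\le\lambda(t-s+\epsilon)$ on $[0,H]$. Now take
\[
\nu(t)=\inf_{0\le s\le t}\{n(s)/\lambda+t-s\}.
\]
This function is nondecreasing and $1$-Lipschitz, and
$n/\lambda-\epsilon\le\nu\le n/\lambda$ on $[0,H]$. For $t_j\le H$,
\eqref{capacity} shows that $t-\nu(t)/4$ increases over $[g_i,t_j]$ by at least
$\frac34(j-i+1)-\epsilon/2$. Hence $t_j'\le t_j+\epsilon$. So $\beta'\le\beta$ on
$[0,H]$, outside a set of measure at most $2H\epsilon$. Also
$q-e^{-h\nu}=O_H(\epsilon)$ uniformly on $[0,H]$, because $1/\lambda\le\epsilon$.

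If in addition $T-S_k\ge H$, we use Lemma \ref{plan} on $[0,H]$ and \eqref{crude}
beyond $H$. They give
\[
Z_k\ge(-2+3-1)\,e^{-h\nu(H)}-K_H\epsilon=-K_H\epsilon ,
\]
where $K_H$ depends only on $H$. The mean number of $k$ with $S_k\le T$ is at most
$1+hT$. The mean number with $T-H<S_k\le T$ is at most $1+m+hH$. Dividing
\eqref{cycles} by $T$, we conclude that
\[
\Delta_m\ge\gamma_0-3/H-h(K_H\epsilon+\delta_\lambda),\qquad m\le\epsilon\lambda/2 .
\]
Choose $H$ large, then $\epsilon$ small, and put $\kappa=\epsilon/2$. For all large
$\lambda$ the right side exceeds $0.9118$. Theorem \ref{main} then gives
$\Delta_\infty\ge\Delta_1/2>0.45$.
\end{proof}

\section{Afterword}

\noindent
1.\ The exact price has been found only for $m=1$. We do not know whether
$\rho_2=1+1/e$, nor the value of $\lim_m\rho_m$. The constant $1.01$ has not been
optimized.

\noindent
2.\ Theorem \ref{gap} does not conflict with the comparison of $\PP_2$ and $\PP_3$ in
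\cite{KKZ}. Those systems never interrupt service. Our example gains by interrupting
and resuming, and by storing messages that have not yet been probed.

\noindent
3.\ We have assumed Poisson arrivals and service times that are hidden until
completion. The price of a buffer for renewal arrivals, or for service times
announced on arrival, is not determined here.

\begin{thebibliography}{99}

\bibitem{Akar}
N.~Akar, M.~Moltafet, S.~Ulukus, M.~Codreanu and R.~D. Yates.
Squeezing the most out of preemption for AoI minimization: single-source case.
arXiv:2607.19216, 2026.

\bibitem{AYP}
A.~Arafa, R.~D. Yates and H.~V. Poor.
Timely cloud computing: preemption and waiting.
In \emph{Proc.\ Allerton Conference}, 2019.

\bibitem{BB}
F.~Baccelli and P.~Br\'emaud.
\emph{Elements of Queueing Theory}, 2nd edition. Springer, 2003.

\bibitem{BSS}
A.~M. Bedewy, Y.~Sun and N.~B. Shroff.
Minimizing the age of information through queues.
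\emph{IEEE Trans.\ Inform.\ Theory}, 65(8), 2019.

\bibitem{CAOG}
J.~P. Champati, R.~R. Avula, T.~J. Oechtering and J.~Gross.
On the minimum achievable age of information for general service-time distributions.
arXiv:2001.06831, 2020.

\bibitem{KKZa}
G.~Kesidis, T.~Konstantopoulos and M.~A. Zazanis.
Age of information without service preemption. arXiv:2104.08050, 2021.

\bibitem{KKZb}
G.~Kesidis, T.~Konstantopoulos and M.~A. Zazanis.
Age of information distribution under dynamic service preemption.
arXiv:2104.11393, 2021.

\bibitem{KKZ}
G.~Kesidis, T.~Konstantopoulos and M.~A. Zazanis.
Age of information for small buffer systems. arXiv:2106.08473, 2021.

\bibitem{LIU}
A.~Li, Y.~\.Ince and E.~Uysal.
Optimal preemption: guaranteeing information freshness in mean age and beyond.
arXiv:2611.26378, 2026.

\bibitem{LSZ}
M.~Luby, A.~Sinclair and D.~Zuckerman.
Optimal speedup of Las Vegas algorithms.
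\emph{Inform.\ Process.\ Lett.}, 47:173--180, 1993.

\bibitem{SV}
K.~Saurav and R.~Vaze.
Minimizing age of information under arbitrary arrival model with arbitrary packet
size. arXiv:2205.03399, 2022.

\end{thebibliography}

\end{document}
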